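\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dmax}{\|d\|_{\infty}}

\title{Depth Functions for Ranking Distributions:\\ Short Proofs of the Axiomatic Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{depth} of a ranking measures how close it is, on average, to a random permutation. The main result of Goibert, Cl\'emen\c{c}on, Irurozki and Mozharovskyi (2022) gives conditions under which this function is invariant, maximal at a center of the distribution, and locally or globally monotone. We prove these properties in about one page, by writing the depth as a sum of probabilities and comparing the terms one at a time. Maximality at a metric center is obtained for all right-invariant distances at once, and global monotonicity under a weaker condition whose constant is optimal. Some clauses of the original statements are false as printed. We identify them, give counterexamples and prove corrected versions.
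\end{abstract}

\section{Introduction}

A statistical depth orders the points of a sample space from the most central to the most outlying. In $\mathbb{R}^p$, such orderings are usually judged against the axioms of \cite{ZS}. Goibert, Cl\'emen\c{c}on, Irurozki and Mozharovskyi \cite{G} carried these axioms over to the symmetric group $\Sn$. Their Propositions 1--4 assert that the depth built from a distance on $\Sn$ satisfies them, and it is this group of statements that we call the \textit{main theorem}. It is quoted in recent work on voting rules \cite{Aubin}. We know of no proof of the whole statement other than the original one.

The original argument treats each property separately. For maximality at a metric center, it compares the center with its neighbors by counting rankings on each sphere, and it assumes a symmetry of these counts without proving it. For the footrule distance, it goes through the relative positions of four ranks. For the Kendall distance, one computation deals with adjacent transpositions and another, which sorts and matches the pairwise probabilities, deals with global monotonicity.

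This note replaces these computations by termwise comparisons. Section \ref{sec:back} fixes the notation, section \ref{sec:main} states the main theorem and section \ref{sec:stat} adds a short treatment of the finite-sample bounds of \cite{G}. Proofs and counterexamples make up the Supplementary Material. Our contributions are the following.
\begin{itemize}
\item Maximality at a metric center is reduced to one observation: a ball around the center is a most probable set of its size. No counting and no formula for the distance are needed.
\item Maximality at a half-space center and both monotonicity properties of the Kendall depth are read off from a single inequality. The constant $\binom n2$ in the condition for global monotonicity is replaced by the optimal one, which is less than half as large.
\item Three assertions of \cite{G} cannot be proved as printed, because they are false: maximality of the footrule depth at a half-space center, local monotonicity if the move is not required to be an adjacent swap, and (in its supplement) maximality at a metric center for every symmetric distance. We prove the first for metric centers and under complete consensus, the second for adjacent swaps and the third for right-invariant distances. The rest of the main theorem is proved under hypotheses no stronger than the original ones.
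\end{itemize}

\section{Background and Preliminaries}\label{sec:back}

Throughout, $n\geq 2$, $\sigma(i)$ is the rank given to item $i$ by $\sigma\in\Sn$, $t_{ij}$ is the transposition of $i$ and $j$, and $\I\{\cdot\}$ is an indicator. The random ranking $\Sigma$ has distribution $P$, and $p_{i,j}=\mathbb{P}\{\Sigma(i)<\Sigma(j)\}=1-p_{j,i}$ for $i\neq j$.

\subsection{Metric-based Depth}

Given a distance $d$ on $\Sn$ with largest value $\dmax$, the \textit{risk} and the \textit{depth} of $\sigma$ are
\[
L_P(\sigma)=\mathbb{E}[d(\Sigma,\sigma)],\qquad D_P(\sigma)=\dmax-L_P(\sigma).
\]
The distance is \textit{right-invariant} if $d(\nu\pi,\sigma\pi)=d(\nu,\sigma)$ for all $\nu,\sigma,\pi$. This is the case for the Kendall distance $d_\tau(\nu,\sigma)$, the number of pairs of items that $\nu$ and $\sigma$ order differently, and for the footrule $d_1(\nu,\sigma)=\sum_i|\nu(i)-\sigma(i)|$. It is also the case for the other distances named in \cite{G} (Spearman $\rho$, Hamming, Cayley, Ulam).

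\subsection{Centers and Stochastic Transitivity}

Maximality is studied in \cite[Section B.1.2]{G} for the first two notions of center below. The third, for which see \cite{CFV}, is recalled in \cite[Section A]{G}.

\begin{definition}{\sc (Centers)} A ranking $\sigma_0$ is
\begin{itemize}
\item an \textit{$M$-center} (metric center) for $d$ if $P(\nu)\geq P(\nu')$ whenever $d(\nu,\sigma_0)<d(\nu',\sigma_0)$;
\item an \textit{$H$-center} (half-space center) if $p_{i,j}>1/2$ whenever $\sigma_0(i)<\sigma_0(j)$;
\item a \textit{complete consensus} if $P(\nu)\geq P(\nu t_{ij})$ whenever $\sigma_0(i)<\sigma_0(j)$ and $\nu(i)<\nu(j)$.
\end{itemize}
\end{definition}

The definition of an $M$-center in \cite{G} also imposes equalities between the masses of rankings equidistant from $\sigma_0$. We do not need them.

\begin{definition}{\sc (Strict stochastic transitivity)} The distribution $P$ is SST if no $p_{i,j}$ equals $1/2$ and the relation $p_{i,j}>1/2$ is transitive.
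\end{definition}

In that case the relation is a strict total order on the items. Thus $P$ is SST exactly when it has an $H$-center.

\section{The Axiomatic Properties of Ranking Depths}\label{sec:main}

We first list the four axioms of \cite{G}, and then state the main theorem with its original numbering.

\subsection{Ranking Depths - The Four Axioms}

\begin{property}{\sc (Invariance)} $D_{\pi P}(\sigma\pi)=D_P(\sigma)$ for all $\sigma,\pi$, where $(\pi P)(\nu)=P(\nu\pi^{-1})$.
\end{property}

\begin{property}{\sc (Maximality at center)} A center of $P$ maximizes $D_P$.
\end{property}

In the next two properties, $D_P$ has a unique maximizer $\sigma^*$.

\begin{property}{\sc (Local monotonicity)} $D_P(\sigma)>D_P(\sigma')$ whenever $d(\sigma,\sigma')=1$ and $d(\sigma^*,\sigma')=d(\sigma^*,\sigma)+1$.
\end{property}

\begin{property}{\sc (Global monotonicity)} $D_P(\sigma)>D_P(\sigma')$ whenever $d(\sigma^*,\sigma')>d(\sigma^*,\sigma)$.
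\end{property}

For $d_\tau$, the condition $d(\sigma,\sigma')=1$ means that two adjacent ranks are swapped. It is used in the proof given in \cite{G} but omitted from the statement there. Without it, Proposition \ref{p:loc} fails for every $n\geq3$ (Example \ref{e:sharp}).

\subsection{The Metric Approach - Main Theorem}

\begin{proposition}\label{p:inv}{\sc (Invariance)} Property 1 holds for every right-invariant distance.
\end{proposition}

\begin{proposition}\label{p:max}{\sc (Maximality at the center)} The ranking $\sigma_0$ maximizes $D_P$ in each of the following cases.
\begin{itemize}
\item[(i)] The distance $d$ is right-invariant (e.g. $d_1$ or $d_\tau$) and $\sigma_0$ is an $M$-center for $d$.
\item[(ii)] The distance is $d_\tau$ and $\sigma_0$ is an $H$-center. The maximizer is then unique.
\item[(iii)] The distance is $d_1$ or $d_\tau$ and $\sigma_0$ is a complete consensus.
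\end{itemize}
\end{proposition}

Maximality at an $H$-center is claimed in \cite{G} for the footrule as well, and (i) for every symmetric distance. Examples \ref{e:foot} and \ref{e:sym} refute these two claims.

\begin{proposition}\label{p:loc}{\sc (Local monotonicity)} Property 3 holds for $d_\tau$ and every SST distribution.
\end{proposition}

The last part involves the \textit{margins} $w_{i,j}=|p_{i,j}-1/2|$. Set
\[
h=\min_{i<j}w_{i,j},\qquad s=\max_{i<j}w_{i,j}-h,\qquad \kappa=\left\lfloor \frac{\binom n2-1}{2}\right\rfloor .
\]

\begin{proposition}\label{p:glob}{\sc (Global monotonicity)} Property 4 holds for $d_\tau$ and every SST distribution such that $\kappa s<h$.
\end{proposition}

The hypothesis in \cite{G} is $\binom n2\max|p_{i,j}-p_{k,l}|<h$. It implies ours, since $|w_{i,j}-w_{k,l}|\leq|p_{i,j}-p_{k,l}|$. For every $n\geq3$, the conclusion can fail when $\kappa s=h$ (Example \ref{e:sharp}).

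\paragraph{Origin of the arguments.} The proof of Proposition \ref{p:max}(i) combines the layer cake formula and the bathtub principle \cite{LL}, in the spirit of Anderson's inequality \cite{And}. The closest results that we know concern Fr\'echet means of radially decreasing densities on two-point homogeneous manifolds \cite[Theorem 2]{MH} and on symmetric spaces \cite[Theorem 6.2]{ABM}. They are proved by reflection, whereas we only use that balls of equal radius have equal size.

The pairwise expression of the Kendall risk and Proposition \ref{p:max}(ii) are classical, see \textit{e.g.} \cite{KCS}. The two counts in our inequality \eqref{eq:gap}, and essentially the bound itself, occur inside the proof of global monotonicity in \cite{G}. Here the bound is obtained without sorting and serves for three properties. The proof of invariance is that of \cite{G}, written with random variables. The swap used for complete consensus is standard \cite{HPS,CFV}, and comparing rankings through their top-$k$ sets is the idea of the intersection metric of \cite{FKS}. No result from these works is used without proof.

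\section{Statistical Issues}\label{sec:stat}

This section is independent of the main theorem. Let $\Sigma_1,\ldots,\Sigma_N$ be independent draws from $P$, and let $\widehat D_k$ be the depth relative to the empirical distribution of the first $k$ of them. With $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$, put
\[
S_P(u)=\mathbb{P}\{D_P(\Sigma)\geq u\},\qquad \widehat S_N(u)=\frac1{N_2}\sum_{i>N_1}\I\{\widehat D_{N_1}(\Sigma_i)\geq u\}.
\]
Let $K$ be a bounded probability density on $\mathbb{R}$ and $K_\eta(u)=K(u/\eta)/\eta$.

\begin{proposition}\label{p:stat} Fix $N\geq2$, $\eta>0$ and $\delta\in(0,1)$. Each of the following bounds holds with probability at least $1-\delta$, the first one also for $N=1$:
\begin{align*}
\|\widehat D_N-D_P\|_\infty&\leq\dmax\sqrt{\frac{\log(2\,n!/\delta)}{2N}},\\
\|K_\eta*(\widehat S_N-S_P)\|_\infty&\leq\sqrt{\frac{\log(4/\delta)}{2N_2}}+\frac{\|K\|_\infty\dmax}{\eta}\sqrt{\frac{\log(4\,n!/\delta)}{2N_1}}.
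\end{align*}
\end{proposition}

This corrects Proposition 7 of \cite{G}, whose second bound involves neither the sizes of the two subsamples nor the bandwidth. Some dependence on the bandwidth is necessary (Example \ref{e:band}).

\section*{Conclusion}

The depth is an integral of masses of balls and, in the Kendall case, a sum of masses of half-spaces. An $M$-center maximizes each term of the first expression and an $H$-center each term of the second. Bounding the terms of the second also gives both monotonicity properties. The footrule depth is governed by top-$k$ probabilities, which is why pairwise majorities do not locate its maximum. We have not considered the separate result of \cite{G} on the robustness of Borda estimators.

\appendix
\bigskip
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Technical Proofs}

\subsection{Proofs of Propositions \ref{p:inv} and \ref{p:max}(i) (right-invariant distances)}

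The ranking $\Sigma\pi$ has distribution $\pi P$, and $d(\Sigma\pi,\sigma\pi)=d(\Sigma,\sigma)$. Taking expectations gives Proposition \ref{p:inv}.

Let $B(\sigma,t)=\{\nu: d(\nu,\sigma)\leq t\}$. Since $\dmax-d(\Sigma,\sigma)=\int_0^{\dmax}\I\{d(\Sigma,\sigma)\leq t\}\,dt$, we have
\[
D_P(\sigma)=\int_0^{\dmax}P\big(B(\sigma,t)\big)\,dt .
\]
Right multiplication by $\sigma_0^{-1}\sigma$ maps $B(\sigma_0,t)$ onto $B(\sigma,t)$, so the two balls have the same size. If $\sigma_0$ is an $M$-center, each ranking inside $B(\sigma_0,t)$ is at least as probable as each ranking outside, so no set of that size has greater mass. Hence $P(B(\sigma,t))\leq P(B(\sigma_0,t))$ for all $t$, and $D_P(\sigma)\leq D_P(\sigma_0)$. \qed

\subsection{Proofs of Propositions \ref{p:max}(ii), \ref{p:loc} and \ref{p:glob} (Kendall distance)}

As $\|d_\tau\|_\infty=\binom n2$, the depth of $\sigma$ is the expected number of pairs on which $\Sigma$ agrees with $\sigma$:
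\begin{equation}\label{eq:pairs}
D_P(\sigma)=\sum_{(i,j):\,\sigma(i)<\sigma(j)}p_{i,j}.
\end{equation}
Let $\sigma^*$ be the $H$-center. A pair $\{i,j\}$ contributes $1/2+w_{i,j}$ to this sum if $\sigma$ orders it as $\sigma^*$ does, and $1/2-w_{i,j}$ otherwise, where $0<h\leq w_{i,j}\leq h+s$. Among the pairs on which two rankings $\sigma$ and $\sigma'$ differ, suppose that $\sigma^*$ agrees with $\sigma$ on $b$ pairs and with $\sigma'$ on $a$ pairs. Then $b+a=d_\tau(\sigma,\sigma')$, $b-a=d_\tau(\sigma^*,\sigma')-d_\tau(\sigma^*,\sigma)$ and
\begin{equation}\label{eq:gap}
D_P(\sigma)-D_P(\sigma')\geq 2hb-2(h+s)a .
\end{equation}
The right-hand side is positive in each of the three cases required.
\begin{itemize}
\item \textit{Maximality and uniqueness.} If $\sigma=\sigma^*\neq\sigma'$, then $a=0$ and $b\geq1$.
\item \textit{Local monotonicity.} If $b+a=b-a=1$, then $a=0$ and $b=1$.
\item \textit{Global monotonicity.} If $b\geq a+1$, then $2a+1\leq a+b\leq\binom n2$, so $a\leq\kappa$. The right-hand side is at least $2(h-sa)\geq2(h-s\kappa)>0$. \qed
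\end{itemize}

\subsection{Proof of Proposition \ref{p:max}(iii) (complete consensus)}

Put $q_k(i)=\mathbb{P}\{\Sigma(i)\leq k\}$ and let $\sigma_0(i)<\sigma_0(j)$. The bijection $\nu\mapsto\nu t_{ij}$ maps $\{\nu(i)<\nu(j)\}$ onto $\{\nu(j)<\nu(i)\}$, and $\{\nu(i)\leq k<\nu(j)\}$ onto $\{\nu(j)\leq k<\nu(i)\}$, in both cases without increasing any mass. Thus $p_{i,j}\geq p_{j,i}$ and $q_k(i)\geq q_k(j)$.

For $d_\tau$, it follows that $\sigma_0$ maximizes the contribution of every pair to \eqref{eq:pairs}. For $d_1$, expand the squares in
\[
d_1(\Sigma,\sigma)=\sum_{k=1}^n\sum_{i=1}^n\big(\I\{\Sigma(i)\leq k\}-\I\{\sigma(i)\leq k\}\big)^2
\]
and take expectations to get
\[
L_P(\sigma)=2\sum_{k=1}^n\Big(k-\sum_{i:\,\sigma(i)\leq k}q_k(i)\Big).
\]
The inner sum contains $k$ of the numbers $q_k(1),\ldots,q_k(n)$, and for $\sigma=\sigma_0$ these are the $k$ largest. So $\sigma_0$ minimizes $L_P$. This completes the proof of the main theorem. \qed

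\subsection{Proof of Proposition \ref{p:stat} (learning rate bounds)}

We use two standard facts about $k$ i.i.d. real random variables. If they lie in $[0,c]$, their average deviates from its expectation by more than $ct$ with probability at most $2e^{-2kt^2}$ \cite{Hoe}. Whatever their distribution, their empirical survivor function deviates from the true one by more than $t$, in supremum norm, with probability at most $2e^{-2kt^2}$ \cite{Mas}.

As in \cite{G}, the first bound is the first fact with a union bound over $\Sn$. For the second, define $S^\circ$ like $\widehat S_N$, with $D_P$ in place of $\widehat D_{N_1}$. Since $\int|\I\{x\geq u\}-\I\{y\geq u\}|\,du=|x-y|$, we have $\|\widehat S_N-S^\circ\|_1\leq\|\widehat D_{N_1}-D_P\|_\infty$. Therefore
\[
\|K_\eta*(\widehat S_N-S_P)\|_\infty\leq\|S^\circ-S_P\|_\infty+\frac{\|K\|_\infty}{\eta}\,\|\widehat D_{N_1}-D_P\|_\infty .
\]
Apply the second fact to $S^\circ$ and the first bound to $\widehat D_{N_1}$, each with failure probability $\delta/2$. \qed

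\section{Further Results - Counterexamples and Optimality}

Nothing in this section is needed for the proofs above. We write $[xyz]$ for the ranking that puts item $x$ first, $y$ second and $z$ third.

\begin{example}\label{e:foot}{\sc (Footrule and $H$-center)} Give $[123]$, $[213]$, $[312]$ the masses $1/5$, $2/5$, $2/5$. Then $p_{1,2}=p_{1,3}=p_{2,3}=3/5$, so $P$ is SST with $H$-center $[123]$. The first two rankings are at footrule distance $2$ from each other, and both are at distance $4$ from the third. Thus $L_P([123])=12/5>10/5=L_P([213])$, and the $H$-center is not deepest. Such a failure is to be expected from the characterization of Kemeny's rule in \cite{YL}.
\end{example}

\begin{example}\label{e:sym}{\sc (A distance that is not invariant)} Take a bijection $f:\mathfrak{S}_3\to\{1,\ldots,6\}$, let $d(\nu,\sigma)=|f(\nu)-f(\sigma)|$ and let $P$ be uniform. Every ranking is an $M$-center, also in the sense of \cite{G}. Yet the risk is $15/6$ at $f^{-1}(1)$ and $9/6$ at $f^{-1}(3)$.
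\end{example}

\begin{example}{\sc (Strong unimodality)} Section A of \cite{G} mentions one more notion of center, in which the complete consensus inequality is required only when $\nu(j)=\nu(i)+1$. It does not imply maximality. The masses $4/9$, $3/9$, $2/9$ on $[123]$, $[213]$, $[231]$ satisfy it with $\sigma_0=[123]$. The Kendall risks of $[123]$ and $[213]$ are $7/9$ and $6/9$, and their footrule risks are $14/9$ and $12/9$.
\end{example}

\begin{example}\label{e:sharp}{\sc (Optimality of $\kappa$)} Let $n\geq3$, so that $\kappa\geq1$, and take a ranking $\sigma$ with $\kappa$ inversions. Its reverse inverts exactly the other pairs, of which there are $\kappa+1$ or $\kappa+2$. After one adjacent swap if necessary, we get a ranking $\sigma'$ with $\kappa+1$ inversions, none of them shared with $\sigma$. For $i<j$, set $v_{i,j}=\varepsilon(\kappa+1)$ if $\sigma$ inverts the pair and $v_{i,j}=\varepsilon\kappa$ otherwise, where $\varepsilon$ is chosen so that $\sum_{i<j}2v_{i,j}=1$.

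We realize these numbers as margins by the method of \cite{McG}. Let $Q_{i,j}$ be uniform on the rankings in which $j$ immediately follows $i$. Under $Q_{i,j}$, the block $ij$ and the remaining items are in uniformly random order, so every other pair is ordered either way with probability $1/2$. Hence $P=\sum_{i<j}2v_{i,j}Q_{i,j}$ has $p_{i,j}=1/2+v_{i,j}$ for $i<j$. It is SST with $\sigma^*=\mathrm{id}$, $h=\varepsilon\kappa$ and $s=\varepsilon$, and by \eqref{eq:pairs},
\[
D_P(\sigma)=D_P(\sigma^*)-2\varepsilon\kappa(\kappa+1)=D_P(\sigma').
\]
So Property 4 fails with $\kappa s=h$. Since $d_\tau(\sigma^*,\sigma')=d_\tau(\sigma^*,\sigma)+1$, Property 3 also fails if the adjacency condition is removed.
\end{example}

\begin{example}\label{e:band}{\sc (Role of the bandwidth)} Let $n=2$, $d=d_\tau$, $P$ uniform and $N_1$ odd. Then $S_P$ drops from $1$ to $0$ at $1/2$. The values of $\widehat D_{N_1}$ are multiples of $1/N_1$, so $\widehat S_N$ is constant near $1/2$. On an interval to one side of $1/2$, the difference $\widehat S_N-S_P$ is thus a constant of modulus at least $1/2$. There are finitely many possible samples, so for $\eta$ small enough $\|K_\eta*(\widehat S_N-S_P)\|_\infty>1/3$ for all of them. No bound that is free of $\eta$ can therefore tend to $0$ as $N\to\infty$.
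\end{example}

\end{document}
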